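# Conserved quantities and the exact expressivity of equivariant coupling flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling flows on images, lattices and sets are made equivariant by weight sharing, and the usual universality theorems do not apply to them. We determine exactly which densities they approximate locally uniformly, for every permutation group acting on the sites, with two or more channels and no auxiliary dimensions. Each subgroup whose orbits all have the same size $k$ yields a conserved quantity: the integral of the $k$-th root of the density over the fields fixed by that subgroup. We prove that these quantities are the only obstructions, and obtain a closed formula for the smallest achievable worst-case importance weight. For scalar lattice field theory with a white-noise base, the optimal spectral gap of flow-based Metropolis sampling is a ratio of partition functions and is exponentially small in the volume, however large the network. In contrast, every Rényi divergence of finite order can be driven to zero. A single Cauchy coordinate in the base density removes all obstructions.

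## 1 Introduction

A *normalising flow* represents a probability density as the pull-back of a simple base density under an invertible network. Many widely used flows consist of *coupling layers*, which transform some channels site by site while conditioning on the others (Dinh et al., 2017; Kingma and Dhariwal, 2018; Durkan et al., 2019). If the layers are equivariant and the base is invariant, then the model density is invariant (Köhler et al., 2020). Such models are used for images (Bose et al., 2021), sets (Rasul et al., 2019; Bender et al., 2020) and lattice field theory (Albergo et al., 2019, 2021).

Without symmetry, coupling flows are known to be universal in several senses (Teshima et al., 2020; Koehler et al., 2021; Ishikawa et al., 2023; Draxler et al., 2024). These proofs treat individual coordinates differently, which weight sharing forbids.

Less is known in the equivariant case. Bose et al. (2021) define coupling layers for general permutation representations, but their universality theorem concerns residual flows on a space of twice the dimension. Biloš and Günnemann (2021) argue that triangular Jacobians limit the interactions available on sets, and turn to continuous flows. In lattice field theory, Kanwar (2021, §3.2.5) raises the universality question. Abbott et al. (2022) explain why a *fixed* model degrades exponentially with the volume, which leaves open what happens when the model grows with it. We are not aware of a description of the attainable densities for any non-trivial group. This paper gives one for all permutation groups.

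### 1.1 Motivation from sampling

To sample a target $p$ using a model density $r$, one corrects the samples with the weights $p/r$. The worst-case performance is governed by
$$W=\sup_z \frac{p(z)}{r(z)}.$$
Rejection sampling needs $W$ proposals per sample on average, and the independence Metropolis sampler has spectral gap $1/W$ (Liu, 1996; Mengersen and Tweedie, 1996). Approximation in distribution or in total variation says nothing about $W$, nor about the likelihood of a particular input. We therefore ask:

*Which invariant densities can an equivariant coupling flow match uniformly, and how small can it make $W$?*

### 1.2 Motivation from geometry

By Moser's theorem, total mass is the only invariant of a positive density on a closed connected manifold (Moser, 1965). The same is true for invariant densities under equivariant diffeomorphisms (Bose et al., 2021, Theorem 2).

Coupling layers generate a smaller group. Consider the fields made of $k$ identical copies of a pattern. On these fields the Jacobian determinant of a layer is the $k$-th power of the determinant of its action on patterns. The $k$-th root of a density therefore transforms as a density on patterns, and its mass is conserved. The main work of the paper is to prove that there are no other invariants.

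### 1.3 Summary of results

Let a permutation group $G$ act on the sites. If all orbits of a subgroup $K$ have size $k$, write $I_K(p)$ for the integral of $p^{1/k}$ over the $K$-invariant fields. Let $q$ be the base density.

- Every equivariant coupling layer conserves each $I_K$ (Theorem 3.1).
- A continuous invariant density $p$ is a locally uniform limit of model densities if and only if $I_K(p)\le I_K(q)$ for all such $K$. Affine layers suffice (Theorem 4.4).
- Under Gaussian tail conditions, the infimum of $W$ over all depths and conditioners is exactly
$$\max_K\big(I_K(p)/I_K(q)\big)^{k}$$
(Theorem 4.5). The infimum of every Rényi divergence of finite order is zero (Corollary 4.6).
- We evaluate this maximum for scalar lattice fields and for exchangeable mixtures. With a white-noise base it is at least exponential in the number of sites, unless the sites are independent (Theorems 5.1 and 5.2). We also characterise the base densities for which the flows are universal (Theorem 5.4).

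### 1.4 Outline

Section 2 fixes notation. Section 3 proves the conservation law and shows that it is the only infinitesimal constraint. Section 4 passes to finite changes of density. Section 5 specialises the results to known architectures, and Section 6 concludes. An appendix contains a standard product formula in the uniform version that we need.

## 2 Mathematical preliminaries

### 2.1 Fields and fixed subspaces

Throughout, $X$ is a set of $n$ sites, $G$ is a group of permutations of $X$, and $c\ge2$. The space of fields is $V=(\mathbb R^c)^X$, with the action $(gz)_x=z_{g^{-1}x}$. The $a$-th channel of $z$ is $z^a\in\mathbb R^X$. For a linear form $\lambda$ on $\mathbb R^c$ we write $\lambda z=(\lambda(z_x))_{x\in X}$.

**Definition 2.1 (Fixed subspaces, strata).** For $K\le G$, let $V^K$ be the space of $K$-invariant fields. It has one coordinate $u^a_B$ for each channel $a$ and each $K$-orbit $B\subseteq X$, and $du$ denotes Lebesgue measure in these coordinates. The stratum $V_K\subseteq V^K$ consists of the fields whose stabiliser is exactly $K$.

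Equivariant vector fields are tangent to each $V^K$, and equivariant bijections preserve each $V_K$. A non-empty stratum $V_K$ is obtained from $V^K$ by deleting finitely many proper subspaces $V^{K'}$. Their codimensions are multiples of $c$, hence at least two. So for every open ball $\Omega$ centred at $0$, the set $V_K\cap\Omega$ is connected, and it is open and of full measure in $V^K\cap\Omega$.

We call an open ball $O$ centred at $v\in V_K$ *small* if $gO\cap O=\emptyset$ for all $g\notin K$. The stabiliser of a point of $O\setminus V^K$ is then a proper subgroup of $K$.

**Definition 2.2 (Uniform subgroups).** A subgroup $K$ is *uniform* if all its orbits on $X$ have the same size $k=k(K)$. For such $K$ and continuous $\rho:V\to[0,\infty)$, set
$$I_K(\rho)=\int_{V^K}\rho^{1/k}\,du\in[0,\infty].$$

**Example 2.3.** The trivial subgroup is uniform and gives the total mass. If $q(z)=\prod_xq_0(z_x)$ for a probability density $q_0$, then $I_K(q)=1$ for every uniform $K$.

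### 2.2 Coupling flows

**Definition 2.4 (Coupling layer).** Let $A$ be a set of channels, and let $y$ denote the remaining channels of $z$ at all sites. An *equivariant coupling layer* $\Phi$ fixes $y$ and maps
$$z^A_x\mapsto T_x(z^A_x;y),\qquad\text{where }\ T_{gx}(\,\cdot\,;gy)=T_x(\,\cdot\,;y)\ \text{ for all }g\in G.$$
Each $T_x(\,\cdot\,;y)$ is a $C^1$ diffeomorphism of $\mathbb R^A$, and $T_x$ and its derivative $D_1T_x$ in the first argument are jointly continuous. We set
$$J_\Phi=\prod_x|\det D_1T_x|,\qquad \Phi^*\rho=(\rho\circ\Phi)\,J_\Phi .$$
A *coupling flow* is a finite composition of such layers, with $J$ given by the chain rule.

This includes affine and spline couplings, as well as invertible $1\times1$ convolutions. Our approximation results need only the following subclass.

**Definition 2.5 (Elementary layers).** An *elementary layer* updates one channel from one other channel:
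$$z^a\mapsto e^{s(z^b)}\odot z^a+t(z^b),\qquad a\ne b,$$
where $s,t:\mathbb R^X\to\mathbb R^X$ are smooth and equivariant. The group generated by these layers is denoted $\Gamma$.

Transvections and positive diagonal matrices generate all matrices of positive determinant. Hence $\Gamma$ contains the corresponding $1\times1$ convolutions, and so it contains the elementary layers relative to any basis of $\mathbb R^c$.

A *base density* is a smooth, positive, invariant probability density $q$ that tends to zero at infinity. We fix one. The *model densities* are the functions $\Phi^*q$.

### 2.3 Equivariant conditioners

Near a given input, a conditioner is constrained only by the stabiliser of that input.

**Lemma 2.6.** *Let $y_0\in\mathbb R^X$ have stabiliser $K$, let $E=(\mathbb R^X)^K$ and let $\delta>0$. There is a neighbourhood of $y_0$ in $E$ on which every smooth $F:E\to E$ agrees with a smooth equivariant $t:\mathbb R^X\to\mathbb R^X$ supported within distance $\delta$ of $Gy_0$.*

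*Proof.* Let $\pi$ be the orthogonal projection onto $E$. Let $\chi$ be a smooth bump, radial about $y_0$, equal to one near $y_0$ and with sufficiently small support. The map
$$t(y)=\frac1{|K|}\sum_{g\in G}\chi(g^{-1}y)\,gF(\pi g^{-1}y)$$
is equivariant. Near $y_0$ only the terms with $g\in K$ contribute, and each equals $F(\pi y)$. ∎

A basis of $\mathbb R^c$ is *adapted* to $v\in V_K$ if every channel of $v$ in that basis has stabiliser $K$. Adapted bases exist, because for each $g\notin K$ the forms $\lambda$ with $\lambda(gv)=\lambda v$ lie in a proper subspace.

## 3 Conserved quantities and the linearised problem

### 3.1 The conservation law

**Theorem 3.1.** *Let $\Phi$ be a coupling flow, $K$ a uniform subgroup and $\rho\ge0$ continuous. For every continuous $F$ that is non-negative or compactly supported,*
$$\int_{V^K}(F\circ\Phi)\,(\Phi^*\rho)^{1/k}\,du=\int_{V^K}F\rho^{1/k}\,du.$$
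*In particular, $I_K(\Phi^*\rho)=I_K(\rho)$.*

*Proof.* It suffices to treat one layer. If $z\in V^K$, then $K$ fixes $y$, so $T_x(\,\cdot\,;y)$ depends only on the $K$-orbit $B$ of $x$. Call this map $T_B(\,\cdot\,;y)$. On $V^K$ the layer acts by $u^A_B\mapsto T_B(u^A_B;y)$, and
$$J_\Phi=\prod_B|\det D_1T_B|^{k}.$$
For fixed $y$, the function $J_\Phi^{1/k}$ is thus the Jacobian determinant of this substitution. Change variables and then integrate over $y$. ∎

### 3.2 Localised volume-preserving fields

For the converse we need many vector fields whose flows can be approximated in $\Gamma$. We generate them from shears, following Andersén (1990) and Andersén and Lempert (1992). We write $[\xi,\eta]=D\eta\,\xi-D\xi\,\eta$, and $\exp\xi$ for the time-one flow of $\xi$.

**Definition 3.2 (Shears).** A *shear field* is a vector field
$$\xi(z)_x=t(\lambda z)_x\,w,$$
where $w\in\ker\lambda$ and $t:\mathbb R^X\to\mathbb R^X$ is smooth, equivariant and compactly supported. Let $\mathcal N$ be the Lie algebra generated by the shear fields.

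Every element of $\mathcal N$ is equivariant and is bounded together with all its derivatives. Its restriction to each $V^K$, including $V$ itself, is divergence-free on that subspace. Indeed, shear fields have these properties, and brackets preserve them.

**Lemma 3.3.** *For $\eta\in\mathcal N$, the map $\exp\eta$ is a limit, uniformly on $V$, of elements of $\Gamma$ with Jacobian determinant one.*

The proof is in Appendix A. The next lemma shows that $\mathcal N$ is rich on each stratum. Given linear coordinates $u_1,\dots,u_D$ on $V^K$, write
$$\zeta^{ij}_f=(\partial_jf)\,\partial_i-(\partial_if)\,\partial_j .$$

**Lemma 3.4.** *Let $O$ be a small ball about $v\in V_K$, and use the coordinates on $V^K$ given by an adapted basis. There is a neighbourhood $Q$ of $v$ in $O\cap V^K$ with the following property. For $f\in C_c^\infty(Q)$ and $i\ne j$, the field $\zeta_f^{ij}$ is a uniform limit on $O\cap V^K$ of elements of $\mathcal N$ with compact support in $GO$.*

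*Proof.* We are free to shrink $O$. Let $\mathfrak m$ be the space of restrictions to $O\cap V^K$ of elements of $\mathcal N$ with compact support in $GO$.

Suppose first that $D=2$. Then $c=2$, the field $v$ is constant across sites, and $K=G$. Let $Q$ be a sufficiently small square, and let $F,H$ be smooth functions supported in its two sides. By Lemma 2.6 there are shear fields restricting to $F(u_1)\partial_2$ and $H(u_2)\partial_1$ and supported where $z^1$ is close to $v^1$ and $z^2$ is close to $v^2$, respectively. Their bracket has compact support in $O$ and restricts to $\zeta^{12}_{FH}$. Sums of such products $FH$ are $C^1$-dense in $C^\infty_c(Q)$, which settles this case. From now on $D\ge3$.

*Step 1: polynomial fields.* Let $\mathfrak p$ be the Lie algebra of polynomial vector fields on $V^K$ that agree on $O\cap V^K$ with an element of $\mathcal N$. Then $[\mathfrak m,\mathfrak p]\subseteq\mathfrak m$. After shrinking $O$, Lemma 2.6 gives $u_i^d\partial_j\in\mathfrak p$ for all $d\ge0$, whenever $u_i$ and $u_j$ belong to different channels.

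The fields with $d=1$ generate $\mathfrak{sl}(V^K)$. Hence the homogeneous fields of degree $d$ in $\mathfrak p$ form a space invariant under $SL(V^K)$. This space therefore contains $\alpha(u)^dw$ for every linear form $\alpha$ on $V^K$ and every $w\in\ker\alpha$. The field $\zeta^{ij}_{\alpha^{d+1}}$ has this form, and powers of linear forms span the polynomials. So $\zeta^{ij}_f\in\mathfrak p$ for every polynomial $f$.

*Step 2: one field with small support.* Let $N=c|G|$, and choose forms $\lambda_1,\dots,\lambda_N$ on $\mathbb R^c$ of which any $c$ are independent. Choose non-zero $w_j\in\ker\lambda_j$ with $\lambda_{j+1}(w_j)\ne0$ for $j<N$. Let $\chi_j$ be a smooth invariant function on $\mathbb R^X$, equal to one near $\lambda_jv$ and supported within distance $\delta$ of $G\lambda_jv$. Define shear fields
$$\eta_1(z)_x=\chi_1(\lambda_1z)\,w_1,\qquad \eta_j(z)_x=\chi_j(\lambda_jz)\,\lambda_j(z_x)\,w_j\quad(j\ge2),$$
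and let $\eta=[\cdots[[\eta_1,\eta_2],\eta_3],\dots,\eta_N]$. Near $v$, the field $\eta$ is the non-zero constant vector $e$ with $e_x=\prod_{j<N}\lambda_{j+1}(w_j)\,w_N$.

To bound its support we use a pigeonhole argument known from separating invariants (Draisma et al., 2008). If $z\in\operatorname{supp}\eta$, then for each $j$ there is $g_j\in G$ with $|\lambda_j(z-g_jv)|\le\delta$. Some $g$ occurs at least $c$ times, so $|z-gv|\le C\delta$, with $C$ depending only on the forms. For small $\delta$, the restriction of $\eta$ therefore lies in $\mathfrak m$.

*Step 3: all fields with small support.* Let $Q$ be a neighbourhood of $v$ on which $\eta=e$. Any vector is the image of $e$ under a trace-free linear map. Bracketing $\eta$ with such maps gives elements of $\mathfrak m$ equal on $Q$ to each $\partial_l$. Since $[\partial_j,\tfrac12u_j^2\partial_l]=u_j\partial_l$, there are also elements of $\mathfrak m$ equal on $Q$ to $u_j\partial_l$ for $j\ne l$.

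Let $\theta\in\mathfrak m$ and $f\in C_c^\infty(Q)$. Approximating $f$ in $C^2$ by polynomials shows that $[\theta,\zeta^{ij}_f]$ lies in the uniform closure of $\mathfrak m$. This bracket depends only on $\theta|_Q$. For distinct $i,j,l$, expanding both sides verifies
$$\zeta^{il}_f=[\partial_l,\zeta^{ij}_{u_jf}]-[u_j\partial_l,\zeta^{ij}_f],$$
which completes the proof. ∎

### 3.3 There are no further infinitesimal invariants

The fields in $\mathcal N$ preserve volume. To change volume while keeping compact support, we conjugate them by a single layer.

**Definition 3.5 (Basic fields).** A *scaling* is an elementary layer, in any basis, with $t=0$ and $s$ compactly supported. A *basic field* is a field
$$\Psi^*\eta=(D\Psi)^{-1}(\eta\circ\Psi),$$
where $\Psi$ is a scaling and $\eta\in\mathcal N$ has compact support.

For smooth $\rho>0$ put $\operatorname{div}_\rho\xi=\rho^{-1}\operatorname{div}(\rho\xi)$. This is the derivative of $\log\big((\exp\tau\xi)^*\rho\big)$ at $\tau=0$. If $\rho=\Psi^*\rho'$, then, since $\eta$ is divergence-free,
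$$\operatorname{div}_\rho(\Psi^*\eta)=(\eta\cdot\nabla\log\rho')\circ\Psi .\tag{1}$$

**Proposition 3.6.** *Let $\rho$ be smooth, positive, invariant and not constant on $V^G$. Let $r$ be continuous, invariant and compactly supported, with*
$$\int_{V^K}r\,\rho^{1/k}\,du=0\qquad\text{for all uniform }K.\tag{2}$$
*Then $r$ is a uniform limit of functions $\operatorname{div}_\rho\xi$, where $\xi$ is a finite sum of basic fields.*

*Proof.* First note that $\operatorname{div}_\rho\xi$ itself satisfies (2) for every basic field $\xi=\Psi^*\eta$. By (1) and Theorem 3.1 the integral equals
$$k\int_{V^K}\eta\cdot\nabla(\rho'^{\,1/k})\,du,$$
and this vanishes because $\eta|_{V^K}$ is divergence-free with compact support.

Choose an open ball $\Omega$ centred at $0$ that contains $\operatorname{supp}r$ and is so large that $\rho$ is not constant on $V^G\cap\Omega$. Let $\mu$ be a finite signed measure on $\Omega$ that annihilates $\operatorname{div}_\rho\xi$ for all basic fields supported in $\Omega$. By the Hahn–Banach theorem it suffices to show that $\mu$ annihilates $r$. After averaging over $G$ we may assume that $\mu$ is invariant.

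For uniform $K$, let $\nu_K$ be the sum of the measures $\rho^{1/k}du$ on $V^{K'}\cap\Omega$ over the conjugates $K'$ of $K$. It is invariant and annihilates both $r$ and all the functions $\operatorname{div}_\rho\xi$ under consideration. We show that subtracting multiples of these measures reduces $\mu$ to zero.

Go through the conjugacy classes of stabilisers in order of increasing size. Suppose that $\mu$ vanishes on the strata of all classes preceding that of $K$. Fix $v\in V_K\cap\Omega$. Near $v$, the measure $\mu$ is concentrated on $V^K$. We regard it as a generalised function on $V^K$, relative to $du$, and write $d$ for the exterior derivative on $V^K$. Put $h=\log\rho|_{V^K}$.

Let $\Psi$ be a scaling. Let $\mu'$ be the push-forward of $\mu$ by $\Psi$, write $\rho=\Psi^*\rho'$, and put $h'=\log\rho'|_{V^K}$. Take a small ball $O\subseteq\Psi(\Omega)$ about $\Psi(v)$. As $\Psi$ preserves strata, $\mu'|_O$ is concentrated on $V^K$. By (1) and invariance,
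$$\int_{O\cap V^K}dh'(\eta)\,\mu'\,du=0$$
for all $\eta\in\mathcal N$ with compact support in $GO$. By Lemma 3.4 the same holds for the fields $\zeta_f^{ij}$ supported near $\Psi(v)$. This says that the form $\mu'\,dh'$ is closed there, that is,
$$d\mu'\wedge dh'=0\quad\text{near }\Psi(v).\tag{3}$$
Taking $\Psi$ to be the identity gives $d\mu\wedge dh=0$ near $v$.

Now use a basis adapted to $v$. Fix a $K$-orbit $B$ and a coordinate $u_i$ of $V^K$, belonging to channel $b$, say. Lemma 2.6 provides a scaling of another channel whose conditioner is $s(z^b)=u_i\mathbf 1_B$ for $z\in V^K$ near $v$. There we have $J_\Psi=e^{|B|u_i}$, whereas the restriction of $\Psi$ to $V^K$ has Jacobian determinant $e^{u_i}$. Thus
$$\mu'\circ\Psi=e^{-u_i}\mu,\qquad h'\circ\Psi=h-|B|u_i .$$
Pulling back (3) and using $d\mu\wedge dh=0$, we obtain
$$0=(d\mu-\mu\,du_i)\wedge(dh-|B|\,du_i)=(\mu\,dh-|B|\,d\mu)\wedge du_i .$$
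This holds for every $i$, and $\dim V^K\ge2$. Hence $|B|\,d\mu=\mu\,dh$, which means that $\rho^{-1/|B|}\mu$ is constant near $v$. Since $V_K\cap\Omega$ is connected, there are constants $C_B$ with
$$\mu=C_B\,\rho^{1/|B|}\quad\text{on }V_K\cap\Omega,\quad\text{for every $K$-orbit }B.\tag{4}$$

Suppose two orbits have different sizes. If $\mu$ were non-zero on $V_K\cap\Omega$, then (4) would force $\rho$ to be constant there, and hence on $V^G\cap\Omega$ by continuity. So $\mu$ already vanishes on this stratum. If instead $K$ is uniform, then (4) shows that $\mu-C_B\nu_K$ vanishes on $V_K$, and the subtraction does not affect the earlier strata. In both cases invariance takes care of the conjugate strata. This completes the induction. ∎

**Remark 3.7.** Equation (4) explains why only uniform subgroups give invariants. Each orbit demands its own exponent, and the demands agree only when the orbit sizes do.

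## 4 Arbitrary invariant densities

We now follow Moser's strategy. We join the target to the base by a path of densities and then move along it. The path must respect all the conservation laws at once.

### 4.1 Admissible paths

If $\rho=q$ outside a compact set, put $\Delta_K(\rho)=\int_{V^K}(\rho^{1/k}-q^{1/k})\,du$.

**Definition 4.1.** An *admissible path* is a family $\rho_\tau$, $0\le\tau\le1$, of positive invariant functions, jointly smooth in $(\tau,z)$ and equal to $q$ outside a fixed compact set, such that $\rho_1=q$ and $\Delta_K(\rho_\tau)=0$ for all $\tau$ and all uniform $K$.

**Lemma 4.2.** *Let $p\ge0$ be continuous and invariant. Assume that $p\le q$ outside a compact set and that $I_K(p)<I_K(q)$ for all uniform $K$. For every compact $C$ and $\varepsilon>0$ there is an admissible path with $\rho_0\ge p$ on $V$ and $\rho_0\le p+\varepsilon$ on $C$.*

*Proof.* Let $E_1,\dots,E_N$ represent the fixed subspaces of uniform subgroups up to the action of $G$, without repetition and in order of non-decreasing dimension. Write $k_j,I_j,\Delta_j$ for the associated quantities. For $j<l$, the set $E_l\cap GE_j$ is a finite union of proper subspaces of $E_l$.

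Enlarge $C$ to a ball centred at $0$ such that $p\le q$ outside $C$ and $\int_{E_j\cap C}q^{1/k_j}du>I_j(p)$ for all $j$. Let $\psi:V\to[0,1]$ be a smooth invariant cut-off with compact support, equal to one on $C$. Let $\tilde p$ be smooth and invariant with $p<\tilde p<p+\varepsilon'$ on $\operatorname{supp}\psi$, where $\varepsilon'\le\varepsilon$. The function
$$\sigma=\psi\tilde p+(1-\psi)q$$
is smooth and positive, and $\sigma\ge p$. We have $\sigma^{1/k}\le(\psi\tilde p)^{1/k}+\mathbf 1_{V\setminus C}\,q^{1/k}$, so $\Delta_j(\sigma)<0$ for all $j$ once $\varepsilon'$ is small.

Set $\sigma_\tau=\sigma^{1-\tau}q^\tau$. The inequality of arithmetic and geometric means gives $\Delta_j(\sigma_\tau)\le(1-\tau)\Delta_j(\sigma)$. Moreover $\Delta_j(\sigma_\tau)$ is smooth in $\tau$ and vanishes at $\tau=1$. So there are constants $0<m\le A$ with
$$m(1-\tau)\le-\Delta_j(\sigma_\tau)\le A(1-\tau).\tag{5}$$

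We restore the missing masses far away. Choose smooth invariant $b_j\ge0$ with compact supports that are disjoint from each other and from $\operatorname{supp}\psi$, such that
$$\int_{E_j}b_j\,q^{1/k_j}du=1,\qquad b_j=0\ \text{ on }E_i\text{ for }i<j.$$
Multiply $b_j$ by an invariant cut-off with values in $[0,1]$ that equals one on $GE_j$ and is supported in a thin neighbourhood of it. This preserves the two displayed properties and does not increase $\sup b_j$. It also makes the measure of $E_l\cap\operatorname{supp}b_j$ in $E_l$ as small as we wish for all $l>j$. We may thus assume that
$$e_{jl}(a):=\int_{E_l}q^{1/k_l}\big((1+ab_j)^{k_j/k_l}-1\big)\,du\le\frac{m}{NA}\,a\qquad(j<l,\ 0\le a\le A).$$
For $\rho_\tau=\sigma_\tau\prod_j(1+a_j(\tau)b_j)^{k_j}$ we have
$$\Delta_l(\rho_\tau)=\Delta_l(\sigma_\tau)+a_l(\tau)+\sum_{j<l}e_{jl}(a_j(\tau)).$$
Define $a_1,\dots,a_N$ successively by setting this expression to zero. By (5) and induction, each $a_l$ is smooth and $0\le a_l(\tau)\le A(1-\tau)$. The path is therefore admissible, with $\rho_0\ge\sigma\ge p$ on $V$ and $\rho_0=\tilde p$ on $C$. ∎

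### 4.2 Following a path with coupling layers

Let $\phi$ be a smooth diffeomorphism that is the identity outside a compact set. We write $\Phi_j\Rightarrow\phi$ if
$$\sup_{z\in V}\left(\frac{|\Phi_j(z)-\phi(z)|}{1+|z|}+\big|\log J_{\Phi_j}(z)-\log J_\phi(z)\big|\right)\longrightarrow0 .$$
This implies that $\Phi_j^*q\to\phi^*q$ locally uniformly, and it also controls the tails.

**Proposition 4.3.** *For every admissible path and $\varepsilon>0$ there are a compactly supported diffeomorphism $\phi$ and maps $\Phi_j\in\Gamma$ such that $\Phi_j\Rightarrow\phi$ and*
$$e^{-\varepsilon}\rho_0\le\phi^*q\le e^{\varepsilon}\rho_0\quad\text{on }V.$$

*Proof.* Differentiating $\Delta_K(\rho_\tau)=0$ shows that $r=-\partial_\tau\log\rho_\tau$ satisfies (2) with $\rho=\rho_\tau$. The function $\rho_\tau$ is not constant on $V^G$, since it is positive and tends to zero at infinity. By Proposition 3.6, continuity in $\tau$ and compactness, we can split $[0,1]$ into finitely many intervals, on each of which one sum $\xi=\xi_1+\dots+\xi_N$ of basic fields satisfies
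$$\sup_V|\partial_\tau\log\rho_\tau+\operatorname{div}_{\rho_\tau}\xi|\le\varepsilon/2 .$$

Put $\operatorname{dist}(\rho,\rho')=\sup_V|\log\rho-\log\rho'|$ and $F_\delta=\exp(\delta\xi_1)\circ\dots\circ\exp(\delta\xi_N)$. Taylor expansion gives, uniformly for $\tau$ and $\tau+\delta$ in such an interval,
$$\operatorname{dist}(F_\delta^*\rho_{\tau+\delta},\rho_\tau)\le\varepsilon\delta/2+O(\delta^2).$$
Pull-backs preserve $\operatorname{dist}$, so these errors add under composition. Composing along a fine partition of $[0,1]$ gives $\phi$ with $\operatorname{dist}(\phi^*q,\rho_0)\le\varepsilon$.

The map $\phi$ is a finite composition of maps $\Psi^{-1}\circ S\circ\Psi$, where $\Psi$ is a scaling and $S=\exp\eta$ for a compactly supported $\eta\in\mathcal N$. Let $S_j\to S$ be as in Lemma 3.3. Because the conditioner of $\Psi$ has compact support,
$$|\Psi(z)|\le C|z|,\qquad\|D\Psi^{-1}(z)\|\le C(1+|z|),$$
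and $\log J_{\Psi^{-1}}$ is Lipschitz. Since $J_{S_j}=J_S=1$, it follows that $\Psi^{-1}S_j\Psi\Rightarrow\Psi^{-1}S\Psi$.

It remains to check that $F_j\Rightarrow F$ and $F_j'\Rightarrow F'$ imply $F_jF_j'\Rightarrow FF'$. The estimate for the maps follows because $F$ is Lipschitz and $|F_j'(z)|\le C(1+|z|)$. For the Jacobians, the only term not immediately controlled is
$$\log J_F(F'_jz)-\log J_F(F'z).$$
For large $j$ it vanishes outside a fixed ball, since both points then lie outside the support of $F$. On that ball it tends to zero uniformly. ∎

### 4.3 The attainable densities and the optimal weight

**Theorem 4.4.** *For a continuous function $p:V\to[0,\infty)$ the following are equivalent.*

1. *$p$ is a locally uniform limit of densities $\Phi^*q$ with $\Phi\in\Gamma$.*
2. *$p$ is a locally uniform limit of densities $\Phi^*q$ with $\Phi$ an arbitrary equivariant coupling flow.*
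3. *$p$ is invariant and $I_K(p)\le I_K(q)$ for every uniform subgroup $K$.*

*Proof.* Clearly 1 implies 2. Theorem 3.1 and Fatou's lemma show that 2 implies 3.

Assume 3. Let $C$ be compact, and let $\chi:V\to[0,1]$ be a compactly supported invariant cut-off equal to one on $C$. For $0<\delta<1$, the function $(1-\delta)\chi p$ satisfies the hypotheses of Lemma 4.2. By that lemma and Proposition 4.3, it is a uniform limit on $C$ of densities $\Phi^*q$ with $\Phi\in\Gamma$. Letting $\delta\to0$ and enlarging $C$ gives 1. ∎

**Remark (Neural conditioners).** The density of an affine coupling flow involves the values of the conditioners but not their derivatives. Theorem 4.4 therefore holds for any class of conditioners that is locally uniformly dense in the continuous equivariant maps. Such a class is easy to obtain. On an orbit $G/H\subseteq X$, equivariant maps are exactly those of the form $t(y)_{gH}=\hat t(g^{-1}y)$ with $\hat t$ invariant under $H$; this is the scalar case of the description in Nyholm et al. (2025, §4.2). It suffices to take for $\hat t$ the $H$-average of a multilayer perceptron.

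We say that $p$ has *Gaussian decay* if $p(z)\le Ce^{-\kappa|z|^2}$ for some $C,\kappa>0$.

**Theorem 4.5.** *Let $p\ge0$ be continuous and invariant with Gaussian decay. Assume that $q(z)\ge be^{-b'|z|^2}$ for some $b,b'>0$. Then*
$$\inf_\Phi\ \sup_{z\in V}\frac{p(z)}{\Phi^*q(z)}=M(p,q):=\max_{K\text{ uniform}}\left(\frac{I_K(p)}{I_K(q)}\right)^{k(K)} .$$
*The infimum may be taken over $\Gamma$ or over all equivariant coupling flows. A ratio with infinite denominator is zero.*

*Proof.* If $p\le W\,\Phi^*q$, then Theorem 3.1 gives $I_K(p)\le W^{1/k}I_K(q)$. This proves the lower bound.

For the upper bound fix $M'>M(p,q)$. Dilations lie in $\Gamma$ and preserve every $I_K$. After replacing $q$ by a dilate and changing $b$, we may therefore assume that $q(z)\ge be^{-\kappa|z|^2/8}$. Then $p/M'$ satisfies the hypotheses of Lemma 4.2. Proposition 4.3 gives $\Phi_j\Rightarrow\phi$ with $\phi^*q\ge e^{-\varepsilon}p/M'$ on $V$.

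There is a radius $R$ such that, for all large $j$ and all $|z|\ge R$, we have $|\Phi_j(z)|\le2|z|$ and $J_{\Phi_j}(z)\ge\frac12$. Increasing $R$ independently of $j$, we get
$$\Phi_j^*q(z)\ge\tfrac b2\,e^{-\kappa|z|^2/2}\ge p(z)/M'\qquad(|z|\ge R).$$
On $|z|\le R$, the densities $\Phi_j^*q$ converge uniformly to the positive function $\phi^*q$. Thus $p\le e^{2\varepsilon}M'\,\Phi_j^*q$ on all of $V$ for large $j$. ∎

The obstruction can be confined to a set of arbitrarily small probability.

**Corollary 4.6.** *In Theorem 4.5, let $p$ be a probability density. There are $\Phi_j\in\Gamma$ whose weights $w_j=p/\Phi_j^*q$ satisfy*
$$\sup w_j\to M(p,q),\qquad \mathbb E_p\big[w_j^{\alpha-1}\big]\to1\quad\text{for every }1<\alpha<\infty .$$
*In particular, the Kullback–Leibler divergence and all Rényi divergences of finite order from $p$ to the model tend to zero.*

*Proof.* The trivial subgroup shows that $M=M(p,q)\ge1$. Let $\Sigma$ be the union of the $V^K$ over the non-trivial uniform $K$, a closed null set. Put
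$$\theta_j(z)=\max\{1/M,\ \min\{1,\ j\operatorname{dist}(z,\Sigma)\}\},$$
with Euclidean distance, and $\theta_j=1$ if $\Sigma$ is empty. Then $M(\theta_jp,q)\le1$, so Theorem 4.5 gives $\Phi_j$ with $w_j\le(1+1/j)/\theta_j$. Together with the lower bound of that theorem, this proves the first claim. Since $\theta_j\to1$ off $\Sigma$, bounded convergence gives $\limsup_j\mathbb E_p[w_j^{\alpha-1}]\le1$. The reverse inequality is the non-negativity of Rényi divergences. ∎

## 5 Consequences for known equivariant architectures

In Sections 5.1 and 5.2 the base is the standard Gaussian density, so $I_K(q)=1$ for every uniform $K$.

### 5.1 Convolutional flows for lattice field theory

Fix $\beta>0$ and a continuous potential $U$ with $U(y)\ge ay^2-b$ for some $a>0$. This includes the $\varphi^4$ theory studied by Albergo et al. (2019). For a finite-index sublattice $\Lambda\subseteq\mathbb Z^d$, put
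$$S_\Lambda(\varphi)=\sum_{x\in\mathbb Z^d/\Lambda}\Big(\frac\beta2\sum_{i=1}^d(\varphi_{x+e_i}-\varphi_x)^2+U(\varphi_x)\Big),\qquad Z_\Lambda=\int e^{-S_\Lambda(\varphi)}\,d\varphi .$$
We write $S_L$ and $Z_L$ when $\Lambda=L\mathbb Z^d$. The target is $p=e^{-S_L}/Z_L$.

Fix a mask period $\ell\ge2$ and let $L$ be a multiple of $\ell$. Treat each cube of side $\ell$ as one site with $c=\ell^d$ channels, and let $G=\ell\mathbb Z^d/L\mathbb Z^d$. Checkerboard couplings with periodic convolutional conditioners, as in Albergo et al. (2021), are instances of Definition 2.4 with $\ell=2$.

**Theorem 5.1.** *The supremum, over all equivariant coupling flows, of the spectral gap of the independence Metropolis sampler for $p$ is*
$$\frac{Z_L}{Z_\ell^{(L/\ell)^d}} .$$
*There is $\delta>0$, independent of $L$, such that this is at most $e^{-\delta L^d}$ for all $L\ge2\ell$.*

*Proof.* We first recall why the gap equals $1/W$. With $w=p/\Phi^*q$, the Dirichlet form of the sampler is
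$$\frac12\iint\frac{(f(z)-f(z'))^2}{\max\{w(z),w(z')\}}\,p(z)p(z')\,dz\,dz' .$$
It is at least $\operatorname{Var}_p(f)/W$. For the indicator of a set on which $w\ge W'$, it is at most $\operatorname{Var}_p(f)/W'$. By Theorem 4.5, the supremum of the gap is therefore $1/M(p,q)$.

The subgroups of $G$ are $K=\Lambda/L\mathbb Z^d$ with $L\mathbb Z^d\subseteq\Lambda\subseteq\ell\mathbb Z^d$. They act freely, so they are uniform with $k=|K|$. On $\Lambda$-periodic fields we have $S_L=kS_\Lambda$, whence
$$I_K(p)^k=Z_\Lambda^k/Z_L .$$

To locate the maximum we use a theorem of Ruozzi (2012): if a factor graph with binary variables has non-negative log-supermodular factors and partition function $Z$, then every $m$-fold cover has partition function at most $Z^m$. Our factors $e^{-\beta(y-y')^2/2}$ and $e^{-U(y)}$ are log-supermodular. Restrict each variable to a finite grid, encode the grid points by monotone bit strings, and extend the factors by zero to the other strings. Monotone strings form a sublattice, so the factors remain log-supermodular. The factor graph of $\mathbb Z^d/\Lambda$ covers that of $\mathbb Z^d/\ell\mathbb Z^d$. Passing to the limit in the Riemann sums, and then enlarging the range of the variables, gives
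$$Z_\Lambda\le Z_\ell^{[\ell\mathbb Z^d:\Lambda]}.$$
So the maximum is attained at $K=G$, which proves the formula.

For the exponential bound, let $f(L_1,\dots,L_d)$ be $\log Z$ per site on a rectangular torus with sides at least two. Then $Z=\operatorname{tr}\mathcal T^{L_1}$, where the transfer operator has kernel
$$\mathcal T(y,y')=e^{-S'(y)/2}\,e^{-\beta|y-y'|^2/2}\,e^{-S'(y')/2}$$
and $S'$ is the action of one slice. This operator is Hilbert–Schmidt and strictly positive definite. Hence $Z^{1/L_1}$ is the $L_1$-norm of an infinite sequence of positive eigenvalues, in the sense of $(\sum_j\lambda_j^{L_1})^{1/L_1}$, and it decreases strictly with $L_1$. The same applies in each direction. We may take $\delta=f(\ell,\dots,\ell)-f(2\ell,\dots,2\ell)$. ∎

The bound holds for every $\beta>0$, so it does not depend on the presence of a phase transition.

### 5.2 Permutation-equivariant flows for sets

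Let $G=S_n$ with $n\ge2$. A standard model of exchangeable data draws a latent variable $\theta$ and then draws the sites independently from a density $p_\theta$ on $\mathbb R^c$:
$$p(z)=\mathbb E_\theta\prod_xp_\theta(z_x).$$

**Theorem 5.2.** *If this density is continuous with Gaussian decay, then the optimal worst-case weight is*
$$M(p,q)=R_n^{\,n},\qquad R_n=\int_{\mathbb R^c}\big(\mathbb E_\theta\,p_\theta(y)^n\big)^{1/n}dy .$$
*Unless the sites are independent, $R_n\ge R_2>1$.*

*Proof.* Let $K$ have $n/k$ orbits of size $k$. By Hölder's inequality,
$$\Big(\mathbb E_\theta\prod_Bp_\theta(u_B)^k\Big)^{1/k}\le\prod_B\big(\mathbb E_\theta\,p_\theta(u_B)^n\big)^{1/n}.$$
So $I_K(p)^k\le R_n^n$, with equality for $K=G$, and Theorem 4.5 applies. Monotonicity of moments gives $R_n\ge R_2\ge R_1=1$. If $R_2=1$, then $p_\theta(y)$ is almost surely constant in $\theta$ for almost every $y$, and the sites are independent. ∎

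In information-theoretic terms, $\log M$ is $n-1$ times the order-$n$ information of Sibson (1969) between the latent variable and one site.

**Example 5.3.** Let $p_\theta$ be the density of $\mathsf N(\theta,I_c)$, with $\theta\sim\mathsf N(0,\sigma^2I_c)$. A Gaussian integral gives
$$I_K(p)^k=(1+n\sigma^2)^{c(k-1)/2}$$
for every uniform $K$. Thus $M=(1+n\sigma^2)^{c(n-1)/2}$, although $p$ is the image of the base under an equivariant linear map.

### 5.3 Global latent variables and universality

We return to a general group and base density.

**Theorem 5.4.** *Every continuous invariant probability density is a locally uniform limit of model densities if and only if $I_K(q)=\infty$ for every non-trivial uniform subgroup $K$. In that case $M(p,q)=1$ for every probability density $p$ covered by Theorem 4.5.*

*Proof.* Sufficiency follows from Theorem 4.4, and the value of $M$ is immediate from its definition. Suppose that $I_K(q)<\infty$ for a non-trivial uniform $K$. The density in Example 5.3 is invariant under all permutations, and it satisfies $I_K(p)>I_K(q)$ for large $\sigma$. By Theorem 4.4 it is not a limit of model densities. ∎

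If $G$ is transitive and $n\ge2$, then $G$ itself is uniform, so no i.i.d. base is universal. The theorem suggests two remedies.

**Example 5.5 (One Cauchy coordinate).** Fix a unit vector $e\in V^G$. Let $q$ be standard Cauchy along $e$ and standard Gaussian on $e^\perp$. Every $V^K$ contains $e$, and $\int_{\mathbb R}(1+y^2)^{-1/k}dy=\infty$ for $k\ge2$. This base is therefore universal for every $G$, with no added dimension. With it, the supremum of the spectral gap in Section 5.1 becomes one.

**Example 5.6 (One global site).** Add a site that is fixed by $G$, similar to the global variable in Set Flow (Rasul et al., 2019). Every subgroup then has an orbit of size one, so only the trivial subgroup is uniform. The Gaussian base is universal on the enlarged space.

## 6 Conclusions and future work

We have shown that finitely many conserved quantities determine which densities an equivariant coupling flow can approximate locally uniformly, and how small its importance weights can be made. Replacing affine layers by splines does not change the answer, and neither does enlarging the conditioners. Changing the base density can.

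The obstruction concerns the worst case. By Corollary 4.6 it does not limit the effective sample size of an unrestricted network, and a chain with a tiny spectral gap may still behave well from typical starting points. Our constructions give no useful bound on depth. It would be interesting to know how many layers are needed to confine the large weights to a set of prescribed probability.

We have treated finite groups that permute sites. The proof of Theorem 3.1 uses only a change of variables at each site, so it extends to manifold-valued variables such as gauge links. Finding a complete set of invariants when the layers also respect a continuous gauge group remains open.

## A Uniform product formulas

*Proof of Lemma 3.3.* The flow of a shear field $\xi$ is $z\mapsto z+\tau\xi(z)$. In a suitable basis this is an elementary layer. It is Lipschitz and has Jacobian determinant one. Let $\mathcal S$ be the set of uniform limits on $V$ of finite compositions of such maps. Its elements are uniformly continuous, so $\mathcal S$ is closed under composition as well as under uniform limits.

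Let $\mathcal N'$ be the set of $\xi\in\mathcal N$ with $\exp(\tau\xi)\in\mathcal S$ for all real $\tau$. It contains the shear fields and is closed under scalar multiples. We show that it is closed under sums and brackets.

Suppose that $\xi\in\mathcal N$ and that $F_\delta\in\mathcal S$ satisfies $\sup_V|F_\delta-\exp(\delta\xi)|=o(\delta)$ as $\delta\downarrow0$. The map $\exp(\delta\xi)$ has Lipschitz constant at most $e^{\delta\operatorname{Lip}\xi}$. Telescoping therefore gives
$$\sup_V\big|(F_{1/m})^{m}-\exp\xi\big|\le m\,e^{\operatorname{Lip}\xi}\,o(1/m)\longrightarrow0,$$
so $\exp\xi\in\mathcal S$.

Now let $\xi_1,\xi_2\in\mathcal N'$. For $\xi=\xi_1+\xi_2$, take $F_\delta=\exp(\delta\xi_1)\circ\exp(\delta\xi_2)$. For $\xi=[\xi_1,\xi_2]$, take
$$F_\delta=\exp(-\sqrt\delta\,\xi_2)\circ\exp(-\sqrt\delta\,\xi_1)\circ\exp(\sqrt\delta\,\xi_2)\circ\exp(\sqrt\delta\,\xi_1).$$
Taylor's formula gives errors $O(\delta^2)$ and $O(\delta^{3/2})$, respectively. They are uniform on $V$ because the fields and all their derivatives are bounded. Rescaling the fields gives the same conclusion for all times. Hence $\mathcal N'=\mathcal N$. ∎
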